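# The exact asymptotic period of undiscounted value iteration in Markov decision processes with unbounded rewards under the Lyapunov stability condition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this note is the Value Iteration (VI) method for discrete-time Markov Decision Processes (MDP's) on a denumerable state space, under the long-run expected *average* reward criterion. The rewards may be unbounded *both above and below*. Two problems are considered:

(i) to determine when, and in which sense, the iterates $V_n$ produce a solution $(g,h)$ of the *average reward optimality equation* (AROE), and

(ii) to extract from them policies whose limit points are optimal.

Answers are available in the following cases. (a) For finite state and action sets, Schweitzer and Federgruen [13] found the exact asymptotic period of VI; for finitely many states and arbitrary actions, Akian and Gaubert [1] bounded it by the cyclicity of a critical graph. (b) For infinite state spaces, convergence is known under strong ergodicity [9], under a bounded initial error [11], and under various growth or drift conditions tied to the cost [2, 3, 7, 14].

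The closest results are those obtained under Hordijk's Lyapunov Function Condition (LFC) [10]. Cavazos-Cadena [4] proved Cesàro convergence of the relative value functions when the rewards are bounded and every stationary policy is irreducible. He asked whether either restriction can be removed, and whether ordinary convergence holds; bounded rewards were studied further in [5]. For unbounded costs, Cavazos-Cadena and Fernández-Gaucherand [6] gave a necessary and sufficient criterion for ordinary convergence. They applied it to costs that are *bounded on one side*, in an aperiodic setting.

Here only LFC and the usual continuity-compactness conditions are assumed. An integer $d$ is defined from the return time to the distinguished state $z$ of LFC, and Theorem (2.1) establishes the following for terminal rewards dominated by a multiple of the Lyapunov function.

1. $V_{n+d}-V_n\to dg$ pointwise, and the multiples of $d$ are the only lags that work for all terminal rewards.
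2. The relative value functions converge to $h$ for all terminal rewards *if and only if* $d=1$. In particular, one aperiodic optimal stationary policy suffices, with no one-sided bound on the rewards and no further criterion to check.
3. For any $d$, the Cesàro means and the $d$-term moving averages of the relative value functions converge to $h$ on a set containing the recurrent class of every optimal stationary policy. Every limit point of the corresponding greedy policies is optimal.
4. If some optimal stationary policy is aperiodic, the error is bounded in terms of any regular (doubling) majorant of the tail appearing in LFC. Polynomial tails give polynomial rates, with the best possible exponent.

The three questions in [4] are thereby answered. The proof rests on a renewal theorem for equations containing a supremum. It does not need $V_n-ng$ to be bounded, a property that may fail under LFC.

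The model and Theorem (2.1) are presented in Section 2. Section 3 develops the renewal estimates, which are applied in Section 4 to prove the theorem. Section 5 contains examples that show the limits of the result.

## 2. Decision model and main result

An MDP $(S,A,r,p)$ is given, with $S$ denumerable and $A$ a metric space. When an action $a$ from the nonempty set $A(x)\subset A$ is applied at state $x$, the reward $r(x,a)$ is earned and the next state is drawn from $p(\cdot|x,a)$. The state and action at time $t$ are $X_t$ and $A_t$.

ASSUMPTION (2.1). *Each $A(x)$ is compact, and $r(x,a)$ and $p(y|x,a)$ are continuous in $a\in A(x)$.*

**Control Policies.** Policies $\pi$ may be randomized and history dependent. The stationary ones form the compact space $\mathbb F=\prod_x A(x)$. Probability and expectation under $\pi$ with $X_0=x$ are written $P_x^\pi$ and $E_x^\pi$, and $I[\cdot]$ is an indicator.

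**Performance Index.** Put
$$J(x,\pi):=\limsup_{n\to\infty}\frac1nE_x^\pi\sum_{t=0}^{n-1}r(X_t,A_t),\qquad J(x):=\sup_\pi J(x,\pi).$$
A policy is *optimal* if it attains $J(x)$ at every $x$.

**Optimality Equation.** Fix $z\in S$ and let $T:=\min\{n>0\mid X_n=z\}$.

ASSUMPTION (2.2). (LFC [10].) *There is a function $l:S\to[0,\infty)$ such that, for every $x\in S$:*

*(i) $1+|r(x,a)|+\sum_{y\ne z}p(y|x,a)l(y)\le l(x)$ for all $a\in A(x)$;*

*(ii) $\sum_{y\neq z}p(y|x,a)l(y)$ is continuous in $a\in A(x)$;*

*(iii) $E_x^f\big[l(X_n)I[T>n]\big]\to0$ for every $f\in\mathbb F$.*

If $r$ is bounded, $1+\sup|r|$ times the Lyapunov function of [4] satisfies this assumption. The next result is classical; see [10, Chapter 5] and [6].

LEMMA (2.1). *Under Assumptions (2.1) and (2.2) there exist $g\in\mathbb R$ and $h:S\to\mathbb R$ such that $J(\cdot)\equiv g$, $h(z)=0$, $\sup|h|/l<\infty$, and*
$$g+h(x)=\max_{a\in A(x)}\Big[r(x,a)+\sum_yp(y|x,a)h(y)\Big],\qquad x\in S.$$
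*Moreover, $J(x,f)=E_z^f\big[\sum_{t<T}r(X_t,A_t)\big]/E_z^fT$ for all $f\in\mathbb F$ and $x\in S$.*

Generalized dominated convergence [12, p. 232] gives the following, as in [4, Lemma 3.4]. If $a_j\to a$ in $A(x)$, and $F_j\to F$ pointwise with $|F_j|\le c\,l$, then
$$\sum_yp(y|x,a_j)F_j(y)\to\sum_yp(y|x,a)F(y).\tag{2.1}$$
In particular, the maxima over $A(x)$ appearing below are attained.

**The Period.** Define
$$\Phi(x,a):=g+h(x)-r(x,a)-\sum_yp(y|x,a)h(y)\ge0,$$
$$\rho_x(\pi):=E_x^\pi\sum_{t<T}\Phi(X_t,A_t),\qquad \rho(\pi):=\rho_z(\pi).$$
An action is *conserving* if $\Phi(x,a)=0$. Throughout, $f^*\in\mathbb F$ is a fixed policy that uses only conserving actions, so $\rho_x(f^*)=0$ for all $x$.

Lemma (3.1) will show that $\rho(\pi)=E_z^\pi\sum_{t<T}(g-r(X_t,A_t))$, the regret of $\pi$ over one cycle. Hence *$f\in\mathbb F$ is optimal if and only if $\rho(f)=0$.*

Consider the positive integers $m$ for which there is a constant $B<\infty$ with
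$$P_z^\pi[\,m\nmid T\,]\le B\,\rho(\pi)\quad\text{for every policy }\pi.\tag{2.2}$$
They include $1$ and are closed under taking divisors and least common multiples. Each of them divides $T$, $P_z^{f^*}$-almost surely. They are therefore the divisors of a single integer $d$, the **period** of the model.

Call $f\in\mathbb F$ *aperiodic* if $\gcd\{n\mid P_z^f[T=n]>0\}=1$. If some optimal stationary policy is aperiodic then $d=1$. The converse is false; see Example (5.2).

Let $S^*$ be the smallest set that contains $z$ and is closed under positive-probability transitions made with conserving actions. An optimal $f\in\mathbb F$ has $\rho(f)=0$, so its recurrent class lies in $S^*$. Finally, put
$$\delta_n(x):=\sup_\pi E_x^\pi\big[l(X_n)I[T>n]\big].$$

**Value Iteration.** A terminal reward $V_0:S\to\mathbb R$ is *admissible* if $\sup|V_0|/l<\infty$. For $n\ge1$ set
$$V_n(x):=\max_{a\in A(x)}\Big[r(x,a)+\sum_yp(y|x,a)V_{n-1}(y)\Big],\qquad R_n(x):=V_n(x)-V_n(z),$$
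$$W_n:=\frac1d\sum_{i=0}^{d-1}R_{n+i},\qquad Q_n:=\frac1n\sum_{i=1}^nR_i .$$
By induction, each of these functions is bounded in absolute value by a multiple of $l$. A policy $f\in\mathbb F$ is *greedy* for such a function $F$ if $f(x)$ maximizes $r(x,a)+\sum_yp(y|x,a)F(y)$ at every $x$.

MAIN RESULT.

THEOREM (2.1). *Under Assumptions (2.1) and (2.2), assertions (i)–(iv) hold for every admissible $V_0$.*

*(i) For every $x\in S$,*
$$\lim_{n\to\infty}\big[V_{n+d}(x)-V_n(x)\big]=dg,$$
*and hence $V_n(x)/n\to g$. If $d=1$, then also $R_n(x)\to h(x)$ for every $x\in S$.*

*(ii) For every $x\in S^*$, $W_n(x)\to h(x)$ and $Q_n(x)\to h(x)$.*

*(iii) If $f_n$ is greedy for $W_n$ for all $n$, or greedy for $Q_n$ for all $n$, then every limit point of $\{f_n\}$ is optimal.*

*(iv) Suppose that some optimal stationary policy is aperiodic. Let $\psi:[0,\infty)\to(0,\infty)$ be nonincreasing, tend to zero, and satisfy $\psi(s/2)\le\kappa\psi(s)$ for some constant $\kappa$. If $\delta_n(z)=O(\psi(n))$, there is a constant $C$ such that, for all $x\in S$ and $n\ge1$,*
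$$|R_n(x)-h(x)|+|V_{n+1}(x)-V_n(x)-g|\le C\big[\psi(n)\,l(x)+\delta_{\lfloor n/2\rfloor}(x)\big].$$

*Furthermore, the period is exact:*

*(v) There is an admissible $V_0$ for which $V_{n+m}(z)-V_n(z)\to mg$ holds only if $d\mid m$, and for which $R_n\to h$ holds only if $d=1$.*

REMARK (2.1). If $f^*$ is irreducible then $S^*=S$. Thus the theorem of [4], whose time index differs from the present one by a unit, is contained in (i)–(iii). When $d=1$ one has $W_n=R_n$, so (iii) covers the ordinary VI policies.

REMARK (2.2). Suppose $x\neq z$ can be reached from $z$ in $j$ steps with probability $\beta>0$ and without revisiting $z$. Then $\beta\delta_n(x)\le\delta_{n+j}(z)$. The bound in (iv) is therefore $O(\psi(n))$ at every state accessible from $z$.

## 3. Preliminaries

Assumptions (2.1) and (2.2) are in force. The first lemma collects known consequences of LFC [10], with a proof for completeness.

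LEMMA (3.1). *There is a constant $c$ such that, for all $x$, $\pi$ and $n\ge0$:*

*(i) $E_x^\pi\sum_{n\le t<T}(1+|r(X_t,A_t)|)\le\delta_n(x)$. In particular, $E_x^\pi(T-n)^+\le\delta_n(x)$.*

*(ii) $\delta_{n+1}(x)=\max_a\sum_{y\ne z}p(y|x,a)\delta_n(y)$, and $\delta_n(x)\downarrow0$.*

*(iii) $E_x^\pi\sum_{n\le t<T}\Phi(X_t,A_t)\le c\,\delta_n(x)$, and $\rho_x(\pi)=h(x)+E_x^\pi\sum_{t<T}(g-r(X_t,A_t))$.*

*Proof.* Part (i) follows by iterating Assumption (2.2)(i) from time $n$ on.

The recursion in (ii) is the finite-horizon dynamic programming equation. Since $\delta_1\le\delta_0=l$, the $\delta_n$ decrease to some $\delta_\infty\le l$. At each $x$, let $f(x)$ be a limit point of the maximizers in the recursion. By (2.1), $\delta_\infty(x)=\sum_{y\neq z}p(y|x,f(x))\delta_\infty(y)$. Iterating gives $\delta_\infty(x)\le E_x^f[l(X_n)I[T>n]]\to0$.

For (iii), use $h(z)=0$ and telescope. The boundary term at time $N$ is $O(\delta_N(x))$ and vanishes as $N\to\infty$, leaving
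$$E_x^\pi\sum_{n\le t<T}\Phi(X_t,A_t)=E_x^\pi\big[h(X_n)I[T>n]\big]+E_x^\pi\sum_{n\le t<T}(g-r(X_t,A_t)).$$
Both assertions follow. ∎

Adding a constant to $V_0$ does not affect (i)–(iv) of the theorem, so it may be assumed that $V_0(z)=0$. Put $e_n:=V_n-ng-h$. Then
$$e_n(x)=\max_{a\in A(x)}\Big[-\Phi(x,a)+\sum_yp(y|x,a)e_{n-1}(y)\Big].\tag{3.1}$$
Let $u_n:=e_n(z)$ for $n\geq1$ and $u_n:=0$ for $n\le0$. Notice that $R_n-h=e_n-u_n$. For a sequence $v=(v_n)_{n\in\mathbb Z}$ of at most linear growth at $-\infty$, define
$$\Gamma_xv(n):=\sup_\pi\big\{E_x^\pi v_{n-T}-\rho_x(\pi)\big\}.$$

LEMMA (3.2). *There is a constant $c_1$ such that $|e_n(x)-\Gamma_xu(n)|\le c_1\delta_n(x)$ for all $x\in S$ and $n\ge1$.*

*Proof.* Iterate (3.1), stopping at the first return to $z$:
$$e_n(x)=\sup_\pi E_x^\pi\Big[-\sum_{t<T\wedge n}\Phi(X_t,A_t)+u_{n-T}I[T\le n]+e_0(X_n)I[T>n]\Big].$$
On $[T>n]$ one has $u_{n-T}=0$. So for each $\pi$ this expectation differs from $E_x^\pi u_{n-T}-\rho_x(\pi)$ by
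$$E_x^\pi\big[e_0(X_n)I[T>n]\big]+E_x^\pi\sum_{n\le t<T}\Phi(X_t,A_t).$$
Since $\sup|e_0|/l<\infty$, Lemma (3.1)(iii) completes the proof. ∎

**A Renewal Equation.** Taking $x=z$ in Lemma (3.2) gives a scalar equation, which is now studied on its own.

A *renewal family* $\mathcal M$ is a set of pairs $(\nu,\rho)$, where $\nu$ is the law of a positive integer variable $T$ and $\rho\in[0,\infty)$. It is required that some pair has $\rho=0$, and that
$$\tau(K):=\sup_{\mathcal M}E_\nu(T-K)^+\to0\quad\text{as }K\to\infty .$$
Put $b:=\tau(0)<\infty$, let $\operatorname{per}(\nu)$ be the greatest common divisor of the support of $\nu$, and define
$$\Gamma v(n):=\sup_{(\nu,\rho)\in\mathcal M}\{E_\nu v_{n-T}-\rho\}.$$
The period $d$ of $\mathcal M$ is defined as in (2.2), through the inequalities $\nu[m\nmid T]\le B\rho$.

The next lemma is the main estimate. Its third step borrows the use of Wiener's lemma from the linear renewal theorem of Erdős, Feller and Pollard [8].

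LEMMA (3.3). *Let $(\nu^*,\rho^*)\in\mathcal M$ and $m=\operatorname{per}(\nu^*)$. For every $\theta>0$ there are an integer $L$ and a constant $C$ with the following property. Whenever*
$$|v_k-v_{k-1}|\le\Lambda\quad(k\le n),\qquad |v_k-\Gamma v(k)|\le\eta\quad(n-L\le k\le n),$$
*one has*
$$|v_n-v_{n-m}|\le\theta\Lambda+C(\eta+\rho^*).$$

*Proof.* By translation, take $n=0$. Let $N$ be an integer to be chosen later, and set $L=N+m$, $K=\lceil\sqrt N\rceil$ and $\eta^*=\eta+\rho^*$. Write $Z=\{-N+1,\dots,0\}$ and $\langle y\rangle=N^{-1}\sum_{k\in Z}|y_k|$. For $k\le0$ define
$$D_k=v_k-v_{k-m},\qquad s_k=v_k-E_{\nu^*}v_{k-T}.$$
Then $|D_k|\le m\Lambda$ and $|s_k|\le b\Lambda$. Also $s_k\ge-\eta^*$ for $k\in Z$.

*Step 1: growth of $v$.* Since $\rho\ge0$ and $|v_{k-T}-v_{k-T\wedge K}|\le\Lambda(T-K)^+$,
$$v_k\le\max_{1\le i\le K}v_{k-i}+\eta+\Lambda\tau(K),\qquad k\in Z.$$
So $\max_{0\le i<K}v_{k-i}$ increases by at most $\eta+\Lambda\tau(K)$ per step, and
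$$v_0-v_{-N}\le K\Lambda+N(\eta+\Lambda\tau(K)).$$

*Step 2: average of $|s|$.* For $1\le j\le K$, Step 1 gives
$$\sum_{k\in Z}(v_k-v_{k-j})=\sum_{i=0}^{j-1}(v_{-i}-v_{-N-i})\le j\big[3K\Lambda+N(\eta+\Lambda\tau(K))\big].$$
Take $j=T\wedge K$ and integrate with respect to $\nu^*$. Replacing $T\wedge K$ by $T$ changes each term on the left by at most $\Lambda\tau(K)$ in expectation. Since $|s_k|\le s_k+2\eta^*$ on $Z$,
$$\langle s\rangle\le\alpha_N\Lambda+(b+2)\eta^*,\qquad \alpha_N:=\frac{3bK}N+(b+1)\tau(K),$$
and $\alpha_N\to0$ as $N\to\infty$.

*Step 3: average of $|D|$.* With $t_i=\nu^*[T>im]$ one has $s_k=\sum_{i\ge0}t_iD_{k-im}$. The series $t(\zeta)=\sum_i t_i\zeta^i$ has summable coefficients and satisfies
$$t(1)>0,\qquad(1-\zeta)t(\zeta)=1-E_{\nu^*}\zeta^{T/m}.$$
The values of $T/m$ have greatest common divisor $1$, so $t$ has no zero in $|\zeta|\le1$. Wiener's lemma states that in this situation $1/t(\zeta)=\sum_{i\geq 0}w_i\zeta^i$ with $\|w\|:=\sum_i|w_i|<\infty$.

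Because $D$ is bounded, it follows that $D_k=\sum_iw_is_{k-im}$. The shifted window $Z-im$ has $\min(N,im)$ points outside $Z$, and at those points $|s|\le b\Lambda$. Therefore
$$\langle D\rangle\le\beta_N\Lambda+C_0\eta^*,\tag{3.2}$$
where $C_0=(b+2)\|w\|$ and
$$\beta_N:=\|w\|\alpha_N+b\sum_i|w_i|\min(1,im/N)\to0\quad\text{as }N\to\infty.$$

*Step 4: from the average to a single point.* For $k\in Z$, the hypothesis at $k$ and at $k-m$ yields
$$|D_k|\le2\eta+\sup_\nu E_\nu|D_{k-T}|.$$
Let $\hat D_k=|D_k|$ for $k\in Z$, and $\hat D_k=m\Lambda$ for $k\le-N$. Then $\hat D_k\le2\eta+\sup_\nu E_\nu\hat D_{k-T}$ for *all* $k\le0$.

Given $\varepsilon>0$, choose for each $k\le 0$ a law $\nu_k$ attaining this supremum within $\varepsilon$. Let $Y_i$ be the Markov chain that starts at $0$ and jumps from $k$ to $k-T$, with $T\sim\nu_k$. Then
$$|D_0|\le E\hat D_{Y_i}+i(2\eta+\varepsilon),\qquad i\ge 0.$$
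The chain is strictly decreasing, so it visits each point of $Z$ at most once. By Markov's inequality, $P[Y_q\le-N]\le qb/N$ for each integer $q\ge1$. Averaging over $0\le i<q$ and letting $\varepsilon\to0$ gives
$$|D_0|\le\frac Nq\langle D\rangle+\frac{mbq}N\Lambda+2q\eta .$$
Fix an integer $M\ge2mb/\theta$. Then choose $q$ so large that $M\beta_{Mq}\le\theta/2$, and take $N=Mq$. By (3.2), $|D_0|\le\theta\Lambda+(MC_0+2q)\eta^*$. ∎

LEMMA (3.4). *(i) Every periodic sequence $v$ with $v\ge\Gamma v$ is $d$-periodic.*

*(ii) The equation $v=\Gamma v$ has a solution whose least period is $d$.*

*Proof.* (i) Let $m$ be a period of $v$. Call a residue $j$ modulo $m$ *cheap* if there is no constant $B$ with $\nu[T\equiv j\bmod m]\le B\rho$ throughout $\mathcal M$. Let $m'$ be the greatest common divisor of $m$ and the cheap residues. Residues not divisible by $m'$ are not cheap, so $\nu[m'\nmid T]\le B\rho$ throughout $\mathcal M$ for some $B$. Thus $m'\mid d$, and it suffices to show that $v$ is $m'$-periodic.

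Let $i$ minimize $v$ over a given class modulo $m'$, let $j$ be cheap, and put $\omega=\max v-\min v$. For every $(\nu,\rho)\in\mathcal M$,
$$\rho\ge E_\nu[v_{i-T}-v_i]\ge\nu[T\equiv j\bmod m]\,(v_{i-j}-v_i)-\omega B\rho .$$
If $v_{i-j}>v_i$, this would contradict the cheapness of $j$. So the set of minimizers in the class is stable under subtraction of cheap residues. These generate the subgroup $m'\mathbb Z/m\mathbb Z$, and hence $v$ is constant on the class.

(ii) Take $B>0$ with $\nu[d\nmid T]\le B\rho$ throughout $\mathcal M$, and let $v_n=B^{-1}I[d\mid n]$. Then
$$E_\nu v_{n-T}-\rho\le v_n+B^{-1}\nu[d\nmid T]-\rho\le v_n,$$
with equality when $\rho=0$. ∎

LEMMA (3.5). *Let $u$ be any sequence with $u_n=0$ for $n\le0$ and $\varepsilon_n:=|u_n-\Gamma u(n)|\to0$. Then $u_n-u_{n-d}\to0$.*

*Proof.* Let $\sigma$ be the greatest common divisor of the union of the supports of all the laws in $\mathcal M$. Then $\sigma\mid d$. Replacing $T$ by $T/\sigma$ produces a renewal family of period $d/\sigma$. For this family each sequence $(u_{i+\sigma k})_k$, $-\sigma<i\le0$, satisfies the hypotheses. So it may be assumed that $\sigma=1$.

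Passing to the convex hull of $\mathcal M$ changes none of $\Gamma$, $\tau$, $d$. After doing so, some finite mixture $(\nu^\circ,\rho^\circ)\in\mathcal M$ has $\operatorname{per}(\nu^\circ)=1$.

Note that $\varepsilon_k=0$ for $k\le0$. Let $\Lambda_n=\max_{k\le n}|u_k-u_{k-1}|$. Lemma (3.3), applied to $(\nu^\circ,\rho^\circ)$ with $\theta=1/2$, gives
$$|u_n-u_{n-1}|\le\tfrac12\Lambda_n+C\big(\sup_k\varepsilon_k+\rho^\circ\big)\quad\text{for all }n.$$
Since $\Lambda_n$ is nondecreasing, the right side also bounds $\Lambda_n$. Hence $\Lambda:=\sup_n\Lambda_n<\infty$.

Now apply Lemma (3.3) to a pair $(\nu^*,0)$, with $m=\operatorname{per}(\nu^*)$. It gives $\limsup_n|u_n-u_{n-m}|\le\theta\Lambda$ for every $\theta>0$, so $u_n-u_{n-m}\to0$.

Any sequence of integers tending to infinity has a subsequence $n_j$ along which $u_{n_j+k}-u_{n_j}$ converges to some $v_k$ for every $k\in\mathbb Z$. The limit $v$ is $m$-periodic. Since $|u_{n_j+k-T}-u_{n_j}|\le\Lambda(|k|+T)$, dominated convergence gives $v_k\ge E_\nu v_{k-T}-\rho$ for every pair in $\mathcal M$. By Lemma (3.4)(i), $v_{-d}=v_0$. Thus $u_{n_j}-u_{n_j-d}\to0$, which proves the lemma. ∎

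LEMMA (3.6). *In the setting of Lemma (3.5), suppose that some $(\nu^*,0)\in\mathcal M$ has $\operatorname{per}(\nu^*)=1$. Let $\psi$ be as in Theorem (2.1)(iv), and suppose $\tau(n)+\varepsilon_n=O(\psi(n))$. Then $u_n-u_{n-1}=O(\psi(n))$.*

*Proof.* Take $L$ and $C$ from Lemma (3.3), for $(\nu^*,0)$ and $\theta=1/(4\kappa)$. Fix $K\ge L$ with $C\kappa\tau(K-L)\le1/4$. First it will be shown that, as $n\to\infty$,
$$\sup_\nu\sum_{i=K}^n\nu[T>i-L]\,\psi(n-i)\le\big[\kappa\tau(K-L)+o(1)\big]\psi(n).\tag{3.3}$$
The terms with $i\le n/2$ contribute at most $\kappa\psi(n)\tau(K-L)$. For $i>n/2$ and $n$ large,
$$\nu[T>i-L]\le\nu[T>n/3]\le\frac{\tau(\lceil n/4\rceil)}{n/3-\lceil n/4\rceil}=O(\psi(n)/n).$$
Since $\sum_{j\le n}\psi(j)=o(n)$, (3.3) follows.

Let $H_n=\max_{1\le j\le n}|u_j-u_{j-1}|/\psi(j)$. For $n\ge2K$ consider the sequence $v_j=u_{\max(j,n-K)}$. Its increments up to time $n$ are bounded by $\kappa H_n\psi(n)$. For $n-L\le k\le n$ one has $v_k=u_k$, and
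$$|\Gamma v(k)-\Gamma u(k)|\le\sup_\nu\sum_{j\le n-K}\nu[T>k-j]\,|u_j-u_{j-1}|.$$
Substituting $i=n-j$ shows that this is at most $H_n$ times the left side of (3.3). Also $\varepsilon_k=O(\psi(n))$ for these $k$. Lemma (3.3), applied to $v$, therefore gives a constant $C'$ such that
$$\frac{|u_n-u_{n-1}|}{\psi(n)}\le\Big[\frac14+\frac14+o(1)\Big]H_n+C'\le\frac34H_n+C'$$
for all $n$ beyond some $n_0$. It follows that $H_n\le\max(H_{n_0},4C')$. ∎

## 4. Proof of Theorem (2.1)

Let $\mathcal M$ consist of the pairs formed by the law of $T$ under $P_z^\pi$ and the number $\rho(\pi)$, as $\pi$ ranges over all policies. By Lemma (3.1) this is a renewal family with $\tau(K)\le\delta_K(z)$. Its period is $d$, and $\Gamma=\Gamma_z$. Lemmas (3.2) and (3.5) then give
$$D_n:=u_n-u_{n-d}\to0 .\tag{4.1}$$
In particular, $\|D\|:=\sup_n|D_n|<\infty$ and $u_n/n\to0$.

Write $[j]\in\{0,\dots,d-1\}$ for the residue of $j$ modulo $d$. For every $K$,
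$$|u_{n-T}-u_{n+[-T]}|\le\sum_{i=n-T}^{n+d}|D_i|\le(K+d+1)\sup_{i\ge n-K}|D_i|+\|D\|(T-K)^+ .$$
Take expectations, let $n\to\infty$, and then let $K\to\infty$. By Lemma (3.1),
$$\sup_\pi E_x^\pi|u_{n-T}-u_{n+[-T]}|\to0,\qquad x\in S.\tag{4.2}$$
Together with Lemma (3.2), this yields
$$e_n(x)=\sup_\pi\big\{E_x^\pi u_{n+[-T]}-\rho_x(\pi)\big\}+o(1),\qquad x\in S.\tag{4.3}$$

*Proof of (i).* By (4.3) and (4.1),
$$|V_{n+d}(x)-V_n(x)-dg|=|e_{n+d}(x)-e_n(x)|\le\max_{0\le i<d}|D_{n+d+i}|+o(1)\to0 .$$
If $d=1$, then (4.3) reads $e_n(x)=u_n+o(1)$, which says that $R_n(x)\to h(x)$.

*Proof of (ii).* The key fact is that each $x\in S^*$ has a *phase* $k\in\{0,\dots,d-1\}$ such that
$$P_x^{f^*}\big[\,[-T]=k\,\big]=1\quad\text{and}\quad e_n(x)=u_{n+k}+o(1).\tag{4.4}$$
For $x=z$ take $k=0$. Otherwise choose a shortest path $z=x_0,a_0,x_1,\dots,a_{j-1},x_j=x$ of positive probability that uses only conserving actions. It does not revisit $z$. Call its probability $\beta$.

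Given any policy $\pi'$, define a policy $\pi$ as follows. It uses the actions $a_i$ as long as the path is followed, starts $\pi'$ if the path is completed, and uses $f^*$ after any deviation. Then $\rho(\pi)=\beta\rho_x(\pi')$.

For $\pi'=f^*$ this regret is zero, so $d\mid T$ almost surely, by (2.2). This proves the first part of (4.4) with $k=[j]$. It also shows that $d\mid T$ almost surely on the event of a deviation, where $\pi'$ plays no role.

Now apply Lemma (3.2) and (4.2) at the state $z$. Uniformly in $\pi'$,
$$u_{n+j}\ge E_z^\pi u_{n+j-T}-\rho(\pi)-o(1)=\beta\big\{E_x^{\pi'}u_{n-T}-\rho_x(\pi')\big\}+(1-\beta)u_{n+j}-o(1).$$
Hence $\Gamma_xu(n)\le u_{n+j}+o(1)=u_{n+k}+o(1)$, and Lemma (3.2) gives the same upper bound for $e_n(x)$. The matching lower bound is obtained by using $f^*$ in (4.3). This proves (4.4).

It follows that $R_n(x)-h(x)=u_{n+k}-u_n+o(1)$. By telescoping,
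$$W_n(x)-h(x)=\frac1d\sum_{i=0}^{k-1}D_{n+i+d}+o(1),\qquad Q_n(x)-h(x)=\frac1n\sum_{i=1}^k(u_{n+i}-u_i)+o(1).$$
Both expressions tend to zero by (4.1).

*Proof of (iii).* Fix $x\in S^*$, with phase $k$. For $a\in A(x)$ put
$$\xi_n(a)=\sum_yp(y|x,a)e_n(y),\qquad\gamma_n(a)=-\Phi(x,a)+\xi_n(a)-e_{n+1}(x).$$
By (3.1), $\gamma_n\le0$. Moreover, $\gamma_n(a)$ differs from $r(x,a)+\sum_yp(y|x,a)R_n(y)$ by a quantity that does not depend on $a$.

Apply Lemma (3.2) at each $y\ne z$, and use $e_n(z)=u_n$ and the recursion in Lemma (3.1)(ii). This gives
$$\xi_n(a)\le\sup_\pi E_x^\pi u_{n+1-T}+c_1\delta_{n+1}(x),\qquad \xi_n(f^*(x))\ge E_x^{f^*}u_{n+1-T}-c_1\delta_{n+1}(x).$$
Let $U_n=\max_{0\le i<d}u_{n+i}$. Then (4.2) and (4.4) imply
$$\gamma_n(f^*(x))\to0,\qquad\gamma_n(a)\le-\Phi(x,a)+U_{n+1}-u_{n+1+k}+o(1),\tag{4.5}$$
where the last term is uniform in $a$.

Among the indices $n=N,\dots,N+d-1$ there is one with $u_{n+1+k}=U_{N+1+k}$. Since $|U_{i+1}-U_i|\le|D_{i+d}|\to0$, this index satisfies $U_{n+1}-u_{n+1+k}=o(1)$ as $N\to\infty$. Use (4.5) at that index and $\gamma_n\le0$ at the others. Uniformly in $a$,
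$$\sum_{n=N}^{N+d-1}\gamma_n(a)\le-\Phi(x,a)+o(1).\tag{4.6}$$

If $f_N$ is greedy for $W_N$, then $f_N(x)$ maximizes the left side of (4.6). At $f^*(x)$ that sum tends to zero, so $\Phi(x,f_N(x))\to0$.

If $f_N$ is greedy for $Q_N$, split $\{1,\dots,N\}$ into blocks of length $d$ and discard the nonpositive remainder. Then
$$-o(N)\le\sum_{n=1}^N\gamma_n(f^*(x))\le\sum_{n=1}^N\gamma_n(f_N(x))\le-\lfloor N/d\rfloor\,\Phi(x,f_N(x))+o(N),$$
and again $\Phi(x,f_N(x))\to0$.

By continuity of $\Phi$, any limit point $f$ of $\{f_N\}$ is conserving on $S^*$. Started at $z$, this policy never leaves $S^*$. Hence $\rho(f)=0$ and $f$ is optimal.

*Proof of (iv).* Here $\tau(n)+\varepsilon_n\le(1+c_1)\delta_n(z)$, so Lemma (3.6) gives $|u_n-u_{n-1}|\le C\psi(n)$. Since $\min_\pi\rho_x(\pi)=0$,
$$|\Gamma_xu(n)-u_n|\le\sup_\pi E_x^\pi|u_{n-T}-u_n|\le C\sup_\pi\sum_{i=0}^{n-1}P_x^\pi[T>i]\,\psi(n-i).$$
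Split the sum at $\lfloor n/2\rfloor$. By Lemma (3.1)(i) it is at most $\kappa\psi(n)l(x)+\psi(0)\delta_{\lfloor n/2\rfloor}(x)$. Lemma (3.2) now gives the stated bound for $R_n(x)-h(x)=e_n(x)-u_n$. The bound for the differences follows from
$$V_{n+1}(x)-V_n(x)-g=R_{n+1}(x)-R_n(x)+u_{n+1}-u_n .$$

*Proof of (v).* Let $v$ be the solution in Lemma (3.4)(ii), and put $\tilde e_n(x)=\Gamma_xv(n)$. These functions take values in $[\min v,\max v]$, are $d$-periodic in $n$, and satisfy $\tilde e_n(z)=v_n$. Conditioning on the first transition shows that they obey (3.1). Thus $V_n=ng+h+\tilde e_n$ is the VI sequence for the admissible terminal reward $h+\tilde e_0$.

For this sequence,
$$V_{n+m}(z)-V_n(z)-mg=v_{n+m}-v_n,$$
which tends to zero only if $d\mid m$. Also $R_n-h=\tilde e_n-v_n$ is periodic in $n$, so if it tends to zero it vanishes identically. In that case (3.1) at $z$ gives $v_n=v_{n-1}$ for all $n$, and so $d=1$. ∎

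## 5. Concluding remarks

The following examples show that the restrictions in Theorem (2.1) are needed. The first two have $T\le2$, so LFC is immediate.

EXAMPLE (5.1). *In (ii), $S^*$ cannot be replaced by $S$.* Let $S=\{z,y,y'\}$. The system moves from $z$ to $y$ with reward $1$, and from $y$ to $z$ with reward $-1$. From $y'$ it may move to $z$ with reward $0$, or to $y$ with reward $1$. Then $g=0$ and $h(y')=0$.

With $V_0=0$, the values $V_n(z)=-V_n(y)$ alternate between $1$ and $0$, while $V_n(y')=1$ for $n\ge1$. Hence $Q_n(y')\to1/2\ne h(y')$. So without the communication assumption of [4], its conclusions on the gain and on the policies remain true, but its conclusion on $Q_n$ may fail outside $S^*$.

EXAMPLE (5.2). *The period is not determined by the optimal policies.* Let $S=\{z,y\}$, where $y$ leads to $z$ with reward $0$. At $z$, the action $a\in[0,1]$ earns $-a^\alpha$, and the system stays at $z$ with probability $a$. Then $g=0$ and $h=0$. The only optimal stationary policy is $a=0$, under which $T=2$.

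Here $P_z^\pi[T\text{ odd}]=E_z^\pi A_0$ and $\rho(\pi)=E_z^\pi A_0^\alpha$. Therefore $d=2$ for $\alpha=1$, whereas $d=1$ for $\alpha=2$.

In the latter case take $V_0(z)=1$ and $V_0(y)=0$. The numbers $x_j=-R_{2j}(y)$ satisfy $x_{j+1}=x_j-x_j^2/4$, so $x_j\sim4/j$, although $\delta_n=0$ for $n\ge2$. Thus aperiodicity cannot be weakened to $d=1$ in (iv).

EXAMPLE (5.3). *The rate in (iv) is sharp.* Consider the uncontrolled chain on $\{0,1,\dots\}$, with $z=0$, that moves from $x\ge1$ to $x-1$, and from $0$ to $j-1$ with probability $\nu(j)$. Let $r(x)=I[x=0]$, $V_0=0$, and $\nu[T>n]=(n+1)^{-1-\alpha}$ with $\alpha>0$. LFC holds with $l(0)=1+E_\nu T$ and $l(x)=x$ for $x\geq 1$. For $n\ge 1$, $\delta_n(z)=E_\nu(T-n)^+$, which has exact order $n^{-\alpha}$.

Let $p_n=P_0[X_n=0]=V_{n+1}(0)-V_n(0)$. Since $g=1/E_\nu T$, the last-exit decomposition gives
$$\sum_{i=0}^n\nu[T>i]\,(p_{n-i}-g)=g\sum_{i>n}\nu[T>i].$$
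If $p_n-g$ were $o(n^{-\alpha})$, splitting the sum at $n/2$ would make the left side $o(n^{-\alpha})$, which is impossible. Also $R_{n+1}(1)-h(1)=g-p_n$. So neither error in (iv) is $o(n^{-\alpha})$.

In this example $V_n(0)-ng=gE_0X_n$. For $\alpha\le1$ the invariant law has infinite mean, so $V_n(0)-ng\to\infty$ by Fatou's lemma. The finite-state conclusion of [1, 13], that $V_n-ng$ converges along residue classes, therefore does not extend to LFC.

Two questions are left open. The first is the rate of convergence when no optimal stationary policy is aperiodic; by Example (5.2), it must depend on more than $\delta_n$. The second is whether the period (2.2) has a counterpart for multichain models, in which no single state is reached under every policy.
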